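# Nearly optimal interactive solution of multiobjective linear programs with private target sets of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiobjective linear programming problem whose objectives are divided among $N$ decision makers. Each watches $d$ objectives and has a private convex set of acceptable values. In one round, each may be asked about $Q$ points, attainable or not, and either accepts a point or gives a separating half space. Assume that $d\geqslant3$ is fixed, the data are scaled to the unit ball, every target set contains a ball of known radius $r$, and some feasible solution is acceptable to all. We give a deterministic algorithm, based on centers of polytopes, that brings the $q$th power mean of the distances to the target sets below $\varepsilon$ in

$$\big(1+\varepsilon^{-\nu}Q^{-2/d}\big)\,\mathrm{polylog}\frac{Q}{\varepsilon r}\quad\text{rounds},\qquad \nu=\frac{d-2}{d}\cdot\frac{q}{q+1},\quad 1\leqslant q\leqslant\infty .$$

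The bound is independent of $N$ and of the size of the linear program. When these two are unrestricted and $r\leqslant 1/8$, a network flow example shows that it is optimal up to the logarithmic factor, even for randomized methods.

**Keywords:** Multiobjective linear programming, interactive method, center of a polytope, target set, decomposition, oracle complexity.

**MSC(2020):** Primary: 90C29; Secondary: 90C25, 90C60.

## 1. Introduction

Methods for multiobjective linear programming (MOLP) need information from a decision maker (DM), and this information is often more expensive than computation. One family of methods obtains it at centers of polytopes. Trafalis and Alkahtani [16] cut the feasible region through analytic centers, and Aghezzaf and Ouaderhman [1] follow the centers of shrinking polytopes. Dehmiry and Yaghoobi [6] use ball centers and replace the utility function by target values announced in advance. They propose an interactive version of their algorithm, and extensions to network flows and nonlinear problems, for further research.

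This paper asks how much interaction is needed when the targets are not announced. There are $N$ DMs, such as the divisions of a firm or the users of a network. Each is concerned with $d$ objectives and accepts the values in a private convex set. An analyst knows the linear program and consults all DMs simultaneously, in rounds. The same division of knowledge underlies decomposition methods since Dantzig and Wolfe [5].

Two classical approaches give bounds independent of $N$. We state them for one question per DM and round, ignoring logarithms. The analyst may first learn every target set to accuracy $\varepsilon$, which takes $\varepsilon^{-(d-1)/2}$ rounds by Dudley's construction [8]. Alternatively, an accelerated gradient method [12], applied to the mean squared distance, brings the root mean square distance below $\varepsilon$ in $\varepsilon^{-1}$ rounds.

The closest earlier work is that of Dong, Jiang, Lee, Padmanabhan and Ye [7]. They optimize over linearly coupled convex sets given by separation oracles, keeping an inner and an outer approximation of each set. Their total number of questions is nearly linear in $Nd$ and logarithmic in $1/\varepsilon$, and the questions are asked sequentially. Interior point methods, also discussed in [7], take about $\sqrt{Nd}$ iterations. Bei, Chen and Zhang [2] study linear programs with hidden constraints, and Choo, Goldberg and Teh [4] search for a lottery acceptable to all agents. Both count individual questions rather than rounds. Nemirovski's lower bound for parallel optimization [11] concerns one unknown function of many variables, whereas each unknown set here has fixed dimension.

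Under the assumptions of Section 2, we determine the best bound independent of $N$, up to logarithmic factors, for every fixed $d\geqslant 3$ (Corollary 6.4). With one question per DM and round, the orders are as follows.

| Error | $d=3$ | $d=4$ | Any fixed $d\geqslant 3$ |
|---|---|---|---|
| Largest distance | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-(d-2)/d}$ |
| Root mean square distance | $\varepsilon^{-2/9}$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-2(d-2)/(3d)}$ |
| Average distance | $\varepsilon^{-1/6}$ | $\varepsilon^{-1/4}$ | $\varepsilon^{-(d-2)/(2d)}$ |

For $d=2$ the algorithm needs only polylogarithmically many rounds, so three is the first dimension in which polynomially many are required. As a consequence of the algorithm, an average of bounded, Lipschitz, nonsmooth convex losses in a fixed number of variables each can be minimized over a known polytope in $o(\varepsilon^{-1/2})$ rounds. No exponent smaller than $1/2$ works for every fixed dimension.

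Section 2 describes the problem. Section 3 develops centers and approximations for a single target set. Section 4 gives the algorithm, and Section 5 proves its guarantees. Section 6 contains the network flow example and the lower bounds. Section 7 concludes.

## 2. Multiobjective linear programming with private target sets

Consider the MOLP problem

$$\max\ Cx=(C_1x,\dots,C_Nx)\qquad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^n\mid Ax\leqq b\},\tag{2.1}$$

where $\mathcal X$ is a nonempty polytope and each $C_i$ has $d\geqslant2$ rows. The same objective may occur in several blocks. The analyst knows $A$, $b$ and $C$. DM $i$ has a closed convex *target set* $T_i\subseteq\mathbb R^d$, which the analyst does not know.

Norms are Euclidean, $B(a,s)$ is the closed ball with center $a$ and radius $s$, and $\mathbb B=B(0,1)\subseteq\mathbb R^d$. We make three assumptions.

1. $C_i(\mathcal X)\subseteq\mathbb B$ and $T_i\subseteq\mathbb B$ for all $i$.
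2. Each $T_i$ contains a ball of known radius $r>0$, whose center is unknown.
3. There is $x^*\in\mathcal X$ with $C_ix^*\in T_i$ for all $i$.

Ordinary target values correspond to $T_i=\{z\in\mathbb B\mid z\geqq t_i\}$. A general convex set also allows one objective to compensate for another.

**Definition 2.1.** A *question* to DM $i$ is any point $z\in\mathbb R^d$. The DM accepts $z$ if $z\in T_i$, and otherwise returns a closed half space containing $T_i$ but not $z$. In one *round*, each DM receives at most $Q$ questions. These may depend on all answers from earlier rounds.

**Definition 2.2.** For $1\leqslant q<\infty$, the errors of $x\in\mathcal X$ are

$$E_q(x)=\Big(\frac1N\sum_{i=1}^N\operatorname{dist}(C_ix,T_i)^q\Big)^{1/q},\qquad E_\infty(x)=\max_i\operatorname{dist}(C_ix,T_i).$$

**Remark 2.3.** Efficiency costs no further questions. Maximizing the sum of all objectives over $\{x'\in\mathcal X\mid Cx'\geqq Cx\}$ gives an efficient solution $x'$. Each $C_ix'$ lies within $\operatorname{dist}(C_ix,T_i)$ of a vector that is componentwise at least as large as a point of $T_i$.

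Throughout, constants in $O(\cdot)$ and $\Omega(\cdot)$, including those in exponents, depend only on $d$. We write $\tau^+=\max\{\tau,0\}$. For $q=\infty$, we read $1/q$ as $0$ and $q/(q+1)$ as $1$.

## 3. Centers for a target set

This section concerns one DM, so the index $i$ is omitted. We use the following classical facts.

**Theorem 3.1.** ([9, 15]) *Let $G\subseteq\mathbb R^d$ be a convex body with centroid $c$.*

*(a) A closed half space that does not contain $c$ in its interior contains at most the fraction $1-1/e$ of the volume of $G$.*

*(b) If an affine function $\phi$ is nonnegative on $G$, then $\phi\leqslant(d+1)\phi(c)$ on $G$.*

*(c) If $G=-G$, there is an ellipsoid $\mathcal E=-\mathcal E$ with $\mathcal E\subseteq G\subseteq\sqrt d\,\mathcal E$.*

**Lemma 3.2.** *With $O(\log(2/r))$ questions, one finds a point $a$ with $B(a,s_0)\subseteq T$, where $s_0=r/(2\sqrt d)$.*

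*Proof.* Let $B(z^0,r)\subseteq T$, and start with $G=\mathbb B$. Ask about the $2d$ points $c\pm(r/2)e_j$, where $c$ is the centroid of $G$ and the $e_j$ are the coordinate vectors. If all are accepted, take $a=c$.

Otherwise, we obtain an inequality $\langle v,z\rangle\leqslant\tau$, valid on $T$, with $\|v\|=1$ and $\langle v,c\rangle>\tau-r/2$. Intersect $G$ with $\{z\mid\langle v,z-c\rangle\leqslant0\}$ and repeat. The ball $B(z^0,r/2)$ always remains in $G$, so Theorem 3.1(a) bounds the number of repetitions. □

Write $\hat z=(z,1)$, let $\operatorname{ht}(u)$ be the last coordinate of $u\in\mathbb R^{d+1}$, and put

$$\mathcal K=\{\lambda\hat z\mid z\in T,\ \lambda\geqslant0\}.$$

The notation $u\preceq u'$ means $u'-u\in\mathcal K$. At most one question is needed to decide whether $u\in\mathcal K$ and, if not, to obtain a linear functional that is nonnegative on $\mathcal K$ and negative at $u$. If $\operatorname{ht}(u)>0$, we ask about the normalized point. Otherwise, the inclusion $T\subseteq\mathbb B$ suffices.

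**Definition 3.3.** Let $U\in\operatorname{int}\mathcal K$ and $0<\alpha\leqslant1$. An *$\alpha$-centered pair at $U$* consists of a pointed polyhedral cone $\mathcal O\supseteq\mathcal K$ and a linear functional $g$, nonnegative on $\mathcal O$, such that $g(U)=1$ and

$$-\alpha g(u)U\ \preceq\ u\ \preceq\ 2(d+1)g(u)U\qquad\text{for all }u\in\mathcal O.\tag{3.1}$$

The functional $g$ will be the center of a polytope of valid inequalities.

**Lemma 3.4.** *If $U$ is a positive multiple of $\hat a$ and $B(a,s)\subseteq T$, then $(\log(4/s)/\alpha)^{O(1)}$ questions suffice to find an $\alpha$-centered pair at $U$.*

*Proof.* By scaling, assume $U=\hat a$. Let $\mathcal P$ be the set of linear functionals $h$ that are nonnegative on $\mathcal K$ and satisfy $h(U)=1$. Identify $h$ with the vector $v$ for which $h(\hat z)=1-\langle v,z-a\rangle$. Then $\frac12\mathbb B\subseteq\mathcal P\subseteq\frac1s\mathbb B$.

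Maintain a polytope $\mathcal P'\subseteq\mathcal P$, initially the convex hull of the points $\pm e_j/2$. Let $g$ be its centroid, and put $\mathcal O=\{u\mid h(u)\geqslant0\ \forall h\in\mathcal P'\}$. This cone is pointed and has one generator $u$ for each facet of $\mathcal P'$. Test whether $u+\alpha g(u)U\in\mathcal K$ for every generator.

A failed test gives $h\in\mathcal P$ with $h(u)<-\alpha g(u)$. Replace $\mathcal P'$ by $\operatorname{conv}(\mathcal P'\cup\{h\})$ and start again. On the old polytope, evaluation at $u$ takes values in $[0,(d+1)g(u)]$, by Theorem 3.1(b). It is therefore negative on the copy $h+\lambda(\mathcal P'-h)$, where $\lambda=\alpha/(d+2)$. Thus the volume grows by a factor of at least $1+\lambda^d$. There are at most $m=O(\alpha^{-d}\log(4/s))$ enlargements, and every polytope has at most $(m+2d)^d$ facets. This bounds the number of questions.

When all tests succeed, the left side of (3.1) follows by linearity. Then, for every $h\in\mathcal P$, the functional $(h+\alpha g)/(1+\alpha)$ is nonnegative on $\mathcal O$, so it belongs to $\mathcal P'$ by Farkas' lemma. Theorem 3.1(b) gives $h(u)\leqslant2(d+1)g(u)$ for $u\in\mathcal O$. Since this holds for all $h\in\mathcal P$, the right side of (3.1) follows. □

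### 3.1. Approximating a target set from one of its points

Approximating $T$ within distance $\delta$ may require about $\delta^{-(d-1)/2}$ half spaces. One dimension can be saved if the approximation is allowed to contract towards a given point of $T$.

**Lemma 3.5.** *Let $Z\subseteq[-1,1]^d$ be a known compact convex set and $0<\eta<1$. With $O(\log(2/(\eta r)))$ questions, one either finds an accepted point within $\eta$ of $Z$, or obtains half spaces containing $T$ whose intersection misses $Z$.*

*Proof.* The case $Z=\emptyset$ is trivial. Otherwise, start with $G=Z+\eta\mathbb B$. Ask about the centroid of $G$ and, if it is rejected, intersect $G$ with the returned half space. As long as some $z\in Z$ satisfies all returned inequalities, $G$ contains $(1-\lambda)z+\lambda T$, where $\lambda=\eta/(\sqrt d+1)$. It therefore contains a ball of radius $\lambda r$. Now apply Theorem 3.1(a). □

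In the second outcome we say that $Z$ is *excluded*.

**Lemma 3.6.** *Let $a\in T$ be known and $0<\delta<1$. In*

$$O\big((1+\delta^{-(d-2)/2}/Q)\log^3(2/(\delta r))\big)$$

*rounds, one finds polytopes $S\subseteq T\subseteq V$ such that*

$$\operatorname{dist}\big((a+z)/2,\,S\big)\leqslant\delta\qquad\text{for all }z\in V.\tag{3.2}$$

*Proof.* Let $S$ be the convex hull of $a$ and all accepted points. Let $V$ be the intersection of $[-1,1]^d$ with all returned half spaces.

Consider the $O(\log(2/\delta))$ hyperplanes $H=\{z\mid z_j-a_j=\pm2^{-l}\}$, where $\delta/\sqrt d\leqslant2^{-l}\leqslant1$. It suffices to ensure that $V\cap H\subseteq S+\delta\mathbb B$ for each of them. Indeed, (3.2) is clear if $\|z-a\|\leqslant2\delta$. Otherwise, some point $a+\lambda(z-a)$ with $\frac12\leqslant\lambda\leqslant1$ lies in one of the sets $V\cap H$. Then (3.2) follows from convexity and $a\in S$.

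We apply Dudley's construction [8] inside $H$. Put $\eta=\delta/4$ and $Z_0=H\cap[-1,1]^d$, and apply Lemma 3.5 to $Z_0$. If $Z_0$ is excluded, nothing more is needed. Otherwise, take the sphere in $H$ of radius $\sqrt d+1$ about the point of $H$ nearest to the origin. Choose a $\sqrt\eta$-net of this sphere with $O(\eta^{-(d-2)/2})$ points.

For each net point $w$, bisect on $\tau\in[0,2\sqrt d+1]$, applying Lemma 3.5 to $Z_0\cap B(w,\tau)$. This gives a point $z_w\in Z_0$ within $\eta$ of $S$ such that

$$\|w-z\|\geqslant\|w-z_w\|-\eta\qquad\text{for all }z\in V\cap H.\tag{3.3}$$

Each search uses $O(\log^2(2/(\delta r)))$ questions, and the searches can run in parallel. This gives the bound on rounds.

Suppose that $z\in V\cap H$ has distance $\Delta>0$ from the convex hull of the points $z_w$. Let $v$ be the unit vector pointing from its nearest point in that hull to $z$. The ray from $z$ in direction $v$ meets the sphere at distance at least $1$ from $z$. Let $w$ be a net point within $\sqrt\eta$ of the meeting point. Then $\ell=\langle v,w-z\rangle\geqslant\frac12$, and

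$$\|w-z\|\leqslant\sqrt{\ell^2+\eta}\leqslant\ell+\eta,\qquad \|w-z_w\|\geqslant\langle v,w-z_w\rangle\geqslant\ell+\Delta .$$

By (3.3), $\Delta\leqslant2\eta$. Hence $\operatorname{dist}(z,S)\leqslant3\eta\leqslant\delta$. □

Applying this lemma to another section of $\mathcal K$ gives an exact inclusion.

**Lemma 3.7.** *Let $(\mathcal O,g)$ be an $\alpha$-centered pair at $\hat a$ and $0<\delta<1$. In $O((1+\delta^{-(d-2)/2}/Q)\log^3(2/\delta))$ rounds, one finds a polyhedral cone $\mathcal W\supseteq\mathcal K$ such that*

$$\hat z+3\big(1+\delta g(\hat z)\big)\hat a\in\mathcal K\qquad\text{whenever }\hat z\in\mathcal W.\tag{3.4}$$

*Proof.* The functional $\psi=(\operatorname{ht}+\delta g)/(1+\delta)$ is positive on $\mathcal K\setminus\{0\}$, and $\psi(\hat a)=1$. In the $d$-dimensional space $\ker\psi$, consider

$$T'=\{v\mid\hat a+v\in\mathcal K\},\qquad G=\{v\mid\hat a\pm v\in\mathcal O\}.$$

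The symmetric convex body $G$ is known. A question about $T'$ can be answered with at most one question about $T$.

If $v\in G$, then $g(\hat a+v)\leqslant2$, so (3.1) gives $3\hat a+v\in\mathcal K$. If $v\in T'$, then $g(\hat a+v)\leqslant2/\delta$, so (3.1) gives $(4(d+1)/\delta)\hat a\pm v\in\mathcal K$. Therefore

$$\tfrac13G\ \subseteq\ T'\ \subseteq\ \tfrac{4(d+1)}{\delta}\,G .$$

By Theorem 3.1(c), we can choose linear coordinates in which $\delta'\mathbb B\subseteq T'\subseteq\mathbb B$, where $\delta'=\delta/(12(d+1)\sqrt d)$. Apply Lemma 3.6 to $T'$ at the origin, with accuracy $\delta'$. It gives a polytope $V'\supseteq T'$ with $\frac12V'\subseteq T'+\delta'\mathbb B\subseteq2T'$.

Let $\mathcal W$ be the cone generated by $\hat a+V'$. Every $u\in\mathcal W$ has the form $\psi(u)(\hat a+v)$ with $\psi(u)\geqslant0$ and $v\in4T'$. Hence $u+3\psi(u)\hat a\in\mathcal K$, which implies (3.4). □

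## 4. Using centers to meet the targets

The algorithm keeps a solution $x\in\mathcal X$ and, for each DM, an *anchor* $a_i\in\operatorname{int}T_i$. It drives the differences $a_i-C_ix$ towards zero.

Given $0<\rho\leqslant\frac12$, let $I$ be the least integer with $2^I\geqslant3/s_0$ and $(4/5)^I\leqslant\rho^2/4$. Set

$$\Lambda=2(d+1)\ln\frac{10^{2I+1}}{s_0},\qquad\alpha=\frac1{4\Lambda},\qquad\kappa=\frac1{80(d+1)},$$

$$\delta=\Big(\frac\rho Q\Big)^{2/d},\qquad L=\Big\lceil\frac{36\Lambda^2}{\kappa}\Big(1+\frac\delta\rho\Big)\Big\rceil,\qquad R=\frac{\alpha L}{3\delta}.\tag{4.1}$$

Both $I$ and $\Lambda$ are $O(\log(1/(\rho r)))$.

**Algorithm 1.**

*Input:* Problem (2.1), the numbers $r$, $Q$, $\rho$, and access to the DMs. Instructions involving $i$ are carried out for all DMs in parallel.

**Step 1.** Choose any $x\in\mathcal X$, and find $a_i$ by Lemma 3.2. Perform Steps 2–4 a total of $2I$ times. Each pass is called a *stage*.

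**Step 2.** Find an $\alpha$-centered pair at $\hat a_i$, and call its functional $g_i$. Find $S_i,V_i$ by Lemma 3.6 and $\mathcal W_i$ by Lemma 3.7. Set $U_{i,0}:=L\hat a_i$ and $w_i:=1$.

**Step 3.** For $t=0,\dots,L-1$, do the following.

(a) Find an $\alpha$-centered pair $(\mathcal O_{i,t},g_{i,t})$ at $U_{i,t}$.

(b) Writing $z_i=C_ix'$, solve the linear program

$$\begin{array}{rl}\max&\displaystyle\sum_i\Big(\min\{1,g_{i,t}(\hat z_i)\}-\kappa w_i\big(g_i(\hat z_i)-R\big)^+\Big)\\[1mm] \text{s.t.}&x'\in\mathcal X,\quad z_i\in V_i,\quad\hat z_i\in\mathcal W_i\cap\mathcal O_{i,t}\quad(i=1,\dots,N).\end{array}\tag{4.2}$$

Let $x^t$ be optimal and $z_{i,t}=C_ix^t$. With the multipliers $\beta_{i,t}$ described below, set $w_i:=w_i-\beta_{i,t}$.

(c) Call DM $i$ *far at $t$* if $g_i(\hat z_{i,t})>R$. In that case, use (3.2) to choose $v_{i,t}$ with $\|v_{i,t}\|\leqslant2\delta$ and $(a_i+z_{i,t}+v_{i,t})/2\in S_i$, and set $c_{i,t}:=(v_{i,t},0)$. Otherwise, set $v_{i,t}:=0$ and $c_{i,t}:=\alpha L\hat a_i$.

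(d) Set $\theta_{i,t}:=1/\max\{1,g_{i,t}(\hat z_{i,t})\}$, $\ \gamma_{i,t}:=\min\{1,g_{i,t}(\hat z_{i,t})\}$, and

$$U_{i,t+1}:=(1+\alpha\gamma_{i,t})U_{i,t}+3\hat a_i+\hat z_{i,t}+(1-\theta_{i,t})c_{i,t}.$$

**Step 4.** Set

$$x:=\frac45x+\frac1{5L}\sum_tx^t,\qquad a_i:=\frac45a_i+\frac1{5L}\sum_t\big(z_{i,t}+(1-\theta_{i,t})v_{i,t}\big).$$

*Output:* The solution $x$ and the anchors $a_i$.

The optimality conditions for the concave piecewise linear objective in (4.2) provide numbers $\sigma_{i,t}\in[0,1]$ and $\beta_{i,t}\in[0,w_i]$ such that

$$\sum_i\big(\sigma_{i,t}\,g_{i,t}-\kappa\beta_{i,t}\,g_i\big)(\hat z_i-\hat z_{i,t})\leqslant0\tag{4.3}$$

at every feasible point of (4.2). They satisfy:

- $\sigma_{i,t}=1$ if $g_{i,t}(\hat z_{i,t})<1$, and $\sigma_{i,t}=0$ if $g_{i,t}(\hat z_{i,t})>1$;
- $\beta_{i,t}=0$ if $g_i(\hat z_{i,t})<R$, and $\beta_{i,t}=w_i$ if $g_i(\hat z_{i,t})>R$.

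The idea of the algorithm is that an average of proposals can be acceptable even when the individual proposals are not. An error is incurred only if a proposal is both far from the anchor and large relative to the running sum $U_{i,t}$. A volume argument shows that each DM sees few large proposals. The objective of (4.2) ensures that few DMs see a far one.

## 5. Main results

We first follow one DM through one stage. Assumption 3 is not used here, provided the programs (4.2) are feasible.

**Lemma 5.1.** *Suppose that a stage starts with $B(a,s)\subseteq T$, where $s\geqslant10^{-2I}s_0$. Let $a'$ be the next anchor. Then*

*(a) $L\hat a=U_0\preceq U_1\preceq\dots\preceq U_L$;*

*(b) $\sum_t\gamma_t\leqslant\Lambda$ and $\operatorname{ht}(U_t)\leqslant9L$ for all $t$;*

*(c) $U_L\preceq10L\hat a'$, and consequently $B(a',s/10)\subseteq T$.*

*Proof.* (a) We have $3\hat a+\hat z_t+c_t\in\mathcal K$. If the DM is far at $t$, this follows from the choice of $v_t$. Otherwise, it follows from (3.4) and $3\delta R=\alpha L$. Now

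$$U_{t+1}-U_t=\big(\theta_t\hat z_t+\alpha\gamma_tU_t\big)+3\theta_t\hat a+(1-\theta_t)\big(3\hat a+\hat z_t+c_t\big).$$

The first term lies in $\mathcal K$ by (3.1), since $\gamma_t=g_t(\theta_t\hat z_t)$. The other two terms also lie in $\mathcal K$. This proves (a) by induction and shows that every $U_t$ is an interior point. It also gives

$$g_t(U_{t+1}-U_t)\geqslant\gamma_t.\tag{5.1}$$

(b) Consider the Macbeath region [10] $\mathcal M_t=\{u\mid0\preceq u\preceq U_t\}$, and put $u_t=U_{t+1}-U_t$. The set $\mathcal M_{t+1}$ contains the sum of $\mathcal M_t$ and the segment $[0,u_t]$. Since $0\leqslant g_t\leqslant1$ on $\mathcal M_t$, every chord of $\mathcal M_t$ parallel to $u_t$ has length at most $\|u_t\|/g_t(u_t)$. Adding the segment lengthens each such chord by $\|u_t\|$. By (5.1),

$$\operatorname{vol}\mathcal M_{t+1}\geqslant(1+\gamma_t)\operatorname{vol}\mathcal M_t\geqslant2^{\gamma_t}\operatorname{vol}\mathcal M_t .$$

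Put $\Gamma=\sum_t\gamma_t$. The set $\mathcal M_0$ contains the cone over $B(a,s)$ up to height $L/2$. The set $\mathcal M_L$ is contained in the cone over $\mathbb B$ up to height $\operatorname{ht}(U_L)$. Therefore

$$2^\Gamma\leqslant\big(2\operatorname{ht}(U_L)/L\big)^{d+1}s^{-d}.\tag{5.2}$$

If $\theta_t<1$, then $\gamma_t=1$. Together with $\operatorname{ht}(U_t)\geqslant L$, this gives $\operatorname{ht}(U_{t+1})\leqslant(1+2\alpha\gamma_t)\operatorname{ht}(U_t)+4$. Hence $\operatorname{ht}(U_t)\leqslant5Le^{2\alpha\Gamma}$ for all $t\leqslant L$. Substitution in (5.2) yields

$$\big(\ln2-2\alpha(d+1)\big)\Gamma\leqslant(d+1)\ln(10/s).$$

The coefficient on the left exceeds $\frac12$, so $\Gamma\leqslant\Lambda$. Finally, $5e^{2\alpha\Lambda}<9$.

(c) Comparing Steps 3(d) and 4, we obtain

$$U_L-5L\hat a'=\sum_t\alpha\gamma_tU_t+\sum_{t\text{ not far}}(1-\theta_t)\alpha L\hat a\ \preceq\ 2\alpha\Gamma U_L\ \preceq\ \tfrac12U_L .$$

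Thus $U_L\preceq10L\hat a'$. By (a), $\hat a'-\frac1{10}\hat a\in\mathcal K$. So $a'=\frac1{10}a+\frac9{10}z$ for some $z\in T$, which gives the asserted ball. □

By Lemma 3.2 and induction, Lemma 5.1 applies in every stage. The next lemma is the only place where the DMs are considered together.

**Lemma 5.2.** *In each of the last $I$ stages, at most $\rho N$ DMs are ever far.*

*Proof.* Let $u_i^*=(C_ix^*,1)$. At the start of stage $j$, put $H_j=\sum_ig_i(u_i^*)\geqslant0$. Define $H_{2I+1}$ using any centered pairs at the final anchors. Let $N_j$ be the number of DMs that are far at some time in stage $j$.

The point $x^*$ is feasible for (4.2). The properties of the multipliers give

$$\sigma_{i,t}\,g_{i,t}(\hat z_{i,t})\leqslant\gamma_{i,t},\qquad\beta_{i,t}\,g_i(\hat z_{i,t})\geqslant\beta_{i,t}R .$$

Also, $\sum_t\beta_{i,t}\leqslant1$, with equality if DM $i$ is ever far. Sum (4.3) at $x^*$ over the stage and use Lemma 5.1(b). The result is

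$$\sum_{i,t}\sigma_{i,t}\,g_{i,t}(u_i^*)+\kappa RN_j\ \leqslant\ N\Lambda+\kappa H_j.\tag{5.3}$$

By (3.1) and Lemma 5.1(a), (c),

$$u_i^*\preceq2(d+1)\,g_{i,t}(u_i^*)\,U_{i,t}\preceq20(d+1)L\,g_{i,t}(u_i^*)\,\hat a_i' .$$

Applying the functional $g_i'$ of the next anchor gives $g_i'(u_i^*)\leqslant20(d+1)L\,g_{i,t}(u_i^*)$. By Lemma 5.1(b), for each $i$ we have $\sigma_{i,t}=1$ for at least $L-\Lambda\geqslant L/2$ values of $t$. The first sum in (5.3) is therefore at least $2\kappa H_{j+1}$, and

$$2H_{j+1}+RN_j\leqslant H_j+N\Lambda/\kappa.\tag{5.4}$$

Initially, the affine function $z\mapsto g_i(\hat z)$ equals $1$ at $a_i$ and is nonnegative on $B(a_i,s_0)$. Hence $H_1\leqslant3N/s_0$. For $j>I$, inequality (5.4) now gives

$$H_j\leqslant2^{-I}H_1+N\Lambda/\kappa\leqslant2N\Lambda/\kappa .$$

Using (5.4) once more, and then (4.1), we get

$$\frac{N_j}N\leqslant\frac{3\Lambda}{\kappa R}=\frac{36\Lambda^2\delta}{\kappa L}\leqslant\rho.\qquad□$$

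**Theorem 5.3.** *Fix $d\geqslant2$, let $0<\rho\leqslant\frac12$, and suppose that Assumptions 1–3 hold. Algorithm 1 uses at most*

$$O\Big(\big(1+\rho^{-(d-2)/d}Q^{-2/d}\big)\log^{O(1)}\frac Q{\rho r}\Big)$$

*rounds. It returns $x\in\mathcal X$ and $a_i\in T_i$ with*

$$\max_i\|a_i-C_ix\|\leqslant\rho,\qquad\frac1N\sum_i\|a_i-C_ix\|\leqslant\rho^2.\tag{5.5}$$

*In particular, $E_q(x)\leqslant\rho^{1+1/q}$ simultaneously for all $1\leqslant q\leqslant\infty$.*

*Proof.* Step 4 multiplies $a_i-C_ix$ by $4/5$ and adds

$$\frac1{5L}\sum_t(1-\theta_{i,t})v_{i,t}.$$

At most $\Lambda$ terms are nonzero, so this vector has norm at most $2\delta\Lambda/(5L)\leqslant\rho/10$. It vanishes unless DM $i$ was far during the stage.

After the first $I$ stages, every difference has norm at most $2$. After the remaining $I$ stages, the largest norm is at most $2(4/5)^I+\rho/2\leqslant\rho$. By Lemma 5.2, the average norm is at most $2(4/5)^I+\rho^2/2\leqslant\rho^2$. This proves (5.5). The last assertion follows from $E_q^q\leqslant E_\infty^{q-1}E_1$.

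By Lemma 5.1(a), (b), the normalization of each $U_{i,t}$ is the center of a ball in $T_i$ of radius $10^{-2I}s_0/9$. Each centered pair therefore costs $\Lambda^{O(1)}$ rounds. A stage needs $L+1$ centered pairs and one application each of Lemmas 3.6 and 3.7. The bound on rounds follows because

$$\delta/\rho=\delta^{-(d-2)/2}/Q=\rho^{-(d-2)/d}Q^{-2/d}.\qquad□$$

The theorem also applies to DMs who have loss functions instead of target sets.

**Corollary 5.4.** *Fix $d\geqslant1$ and suppose that $C_i(\mathcal X)\subseteq\mathbb B$ for all $i$. Let $f_i:\mathbb B\to[0,1]$ be private, convex and $1$-Lipschitz. In each round, DM $i$ reports the value and a subgradient of $f_i$ at one requested point of $\mathbb B$. For $0<\varepsilon\leqslant\frac12$, the average $\frac1N\sum_if_i(C_ix)$ can be minimized over $\mathcal X$ within $\varepsilon$ in*

$$O\big(\varepsilon^{-(d-1)/(2d+2)}\log^{O(1)}(1/\varepsilon)\big)$$

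*rounds.*

*Proof.* For a trial value $\tau\in[0,1]$, add variables $h_i\in[0,1]$ whose average is at most $\tau$. Give DM $i$ the criterion vector $(C_ix,h_i)$ and the target set $\{(z,h)\mid z\in\mathbb B,\ f_i(z)\leqslant h\leqslant2\}$. After scaling by $1/3$, Assumptions 1 and 2 hold in dimension $d+1$ with $r=1/6$. One report answers one question.

Run Algorithm 1 with $\rho=\sqrt\varepsilon/3$, stopping if (4.2) is infeasible. The bound on rounds does not use Assumption 3, and the analyst can check (5.5). If (5.5) holds, the average loss of $x$ is at most $\tau+3\sqrt2\rho^2\leqslant\tau+\varepsilon/2$. In every other case, Assumption 3 fails, so $\tau$ is below the optimal value. Bisection on $\tau$ completes the proof. □

## 6. A network flow example and lower bounds

We now show that the exponents in Theorem 5.3 are optimal. The example forces the analyst to follow a chain of hidden pointers, a standard source of round lower bounds [13]. It also uses graphs of polynomials as sets with small intersections [14], and secret sharing by a random linear code [3]. The main difficulty is convexity: flow that leaves the correct path can be used to offset later violations. Small intersections keep this effect under control.

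**Example 6.1.** Fix $d\geqslant3$ and integers $k,Q\geqslant1$. Put

$$J=2(k+1),\qquad M=200QJ,\qquad\delta=c_0M^{-2/(d-2)},$$

where $c_0\in(0,\frac18]$ is a sufficiently small constant depending on $d$. By a volume packing argument, there are unit vectors $\omega_1,\dots,\omega_M\in\mathbb R^{d-1}$ with pairwise inner products at most $1-8\delta$. For $(z,h)\in\mathbb R^{d-1}\times\mathbb R$, define

$$\phi_m(z,h)=\langle\omega_m,z\rangle-(1-\delta)h .$$

These functions have the following property:

$$\|z\|\leqslant(1+\delta)h\quad\Longrightarrow\quad\phi_m(z,h)>0\text{ for at most one }m.\tag{6.1}$$

Indeed, two positive values would give $\|\omega_m+\omega_{m'}\|>2(1-2\delta)$, whereas $\|\omega_m+\omega_{m'}\|^2\leqslant4-16\delta$.

Choose a prime $P\geqslant40dJ/\delta$ with $P=O(J/\delta)$. Then

$$P=O\big(k(kQ)^{2/(d-2)}\big),\qquad M\leqslant P^d.\tag{6.2}$$

*Curves.* Choose distinct polynomials $\chi_1,\dots,\chi_M$ over $\mathbb F_P$, of degree at most $d$ and with zero constant term. A *curve of type $m$* is the graph in $\mathbb F_P^2$ of $\chi_m$ plus a constant. There are $W=MP$ curves. Each point lies on exactly one curve of each type, and two distinct curves share at most $d$ points. Give the curves distinct binary names of length $b_0=\lceil\log_2W\rceil$. Taking $c_0$ small ensures that $b_0\leqslant P/20$.

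*Code.* There is a binary matrix $G$ with $\lfloor P/2\rfloor$ rows and with columns indexed by $\mathbb F_P$ such that:

- (i) every nonzero word $w$ gives a vector $wG$ with more than $P/20$ ones;
- (ii) after deletion of the first $b_0$ rows, any set of at most $P/20$ columns is linearly independent over $\mathbb F_2$.

To see this, note that there are at most $2^{0.29P}$ sets of at most $P/20$ columns. A uniformly random matrix therefore violates (i) with probability at most $2^{-0.21P}$, and (ii) with probability at most $2^{-0.15P}$. We say that $w$ *names* a curve if its first $b_0$ bits are the name of that curve.

*Network.* The network has layers $0,\dots,J$, each with one node for every curve. For each node $v$ in layer $l-1$ and each word $w$ naming a curve $v'$, there is an arc from $v$ to the node $v'$ in layer $l$. This arc has *label* $wG$. Let $\mathcal X$ be the set of unit flows from a fixed node $v_0$ in layer $0$ to layer $J$.

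*Objectives.* The DMs are the triples $(l,\zeta,\sigma)$ with $1\leqslant l\leqslant J$, $\zeta\in\mathbb F_P^2$ and $\sigma\in\{0,1\}$. Thus $N=2JP^2$. Consider an arc from layer $l-1$ with label $c$, whose tail is a curve $v$ of type $m$. For every point $\zeta=(\zeta_1,\zeta_2)$ of $v$, one unit of flow on this arc contributes $\frac12(\omega_m,1)$ to the criterion vector of DM $(l,\zeta,c_{\zeta_1})$.

*Private data.* Choose independent uniformly random permutations $\pi_1,\dots,\pi_J$ of the curves. For each $l$ and $v$, independently choose a uniformly random word $w(l,v)$ naming $\pi_l(v)$, and put $c(l,v)=w(l,v)G$. Type $m$ is *forbidden* for DM $(l,\zeta,\sigma)$ if the curve $v$ of type $m$ through $\zeta$ has $c(l,v)_{\zeta_1}\neq\sigma$. The target set of this DM is

$$\{(z,h)\mid\|z\|\leqslant h\leqslant\tfrac12,\ \ \phi_m(z,h)\leqslant0\text{ for all forbidden }m\}.$$

Assumption 1 holds. Every target set contains the ball of radius $1/8$ about $(0,3/8)$. For Assumption 3, put $v_l=\pi_l(v_{l-1})$ and send the flow along the arcs given by the words $w(l,v_{l-1})$. Each DM then receives either $0$ or $\frac12(\omega_m,1)$ for a type that is not forbidden. Both are acceptable.

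A question outside the known set $\{\|z\|\leqslant h\leqslant\frac12\}$ is answered by a half space containing that set, chosen independently of the private data. Any other unacceptable question is answered by its violated inequality, which is unique by (6.1).

**Lemma 6.2.** *In Example 6.1, suppose that some node $v_l$ carries at most half of the flow $x\in\mathcal X$. Then $E_q(x)\geqslant P^{-1-1/q}/22$ for all $1\leqslant q\leqslant\infty$.*

*Proof.* Let $\lambda_l$ be the flow avoiding $v_l$ in layer $l$. Let $\mu_l$ be the flow from $v_{l-1}$ to nodes other than $v_l$. Then $\lambda_0=0$ and $\lambda_l\leqslant\lambda_{l-1}+\mu_l$.

Call the $P$ DMs $(l,\zeta,1-c(l,v_{l-1})_{\zeta_1})$, with $\zeta\in v_{l-1}$, *critical* for layer $l$. The type $m$ of $v_{l-1}$ is forbidden for all of them. Let $D_l$ be the sum of their distances to their target sets. Since $\phi_m$ is $2$-Lipschitz, the sum of $\phi_m$ over their criterion vectors is at most $2D_l$.

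We bound the same sum from below. Arcs leaving $v_{l-1}$ contribute nonnegatively. By (i), each such arc whose head is not $v_l$ affects more than $P/20$ critical DMs, contributing $\delta/2$ per unit of flow to each. An arc with another tail affects at most $d$ critical DMs, contributing at least $-1$ per unit of flow to each. Hence

$$2D_l\geqslant\frac{\delta P}{40}\mu_l-d\lambda_{l-1}\geqslant d\,(J\mu_l-\lambda_{l-1}).$$

It follows that $\lambda_l\leqslant(1+1/J)\lambda_{l-1}+2D_l/J$, and so $\max_l\lambda_l\leqslant(2e/J)\sum_lD_l$.

The hypothesis now gives $\sum_lD_l\geqslant J/11$. The $JP$ critical DMs thus have average distance at least $1/(11P)$, and they form the fraction $1/(2P)$ of all DMs. The power mean inequality gives the result. □

**Theorem 6.3.** *Fix $d\geqslant3$, and let $k,Q\geqslant1$. For every possibly randomized method using at most $k$ rounds, there is an instance of Example 6.1 on which, with probability at least $3/4$, its output satisfies*

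$$E_q(x)=\Omega\Big(\big(k(kQ)^{2/(d-2)}\big)^{-1-1/q}\Big)\qquad\text{for all }1\leqslant q\leqslant\infty .$$

*The instance satisfies Assumptions 1–3 with $r=1/8$ and has $N=O(k^3(kQ)^{4/(d-2)})$ DMs.*

*Proof.* Run the method on the random instance. By (6.1), the answer to a question depends on at most one bit of one vector $c(l,v)$, and the question determines which bit. We may give the method this bit.

We first simulate these answers by evaluations of the permutations. Call $(l,v)$ *opened* once more than $P/20$ of its bits have been requested. By (ii), any set of at most $P/20$ of these bits is uniformly distributed, whatever the value of $\pi_l(v)$. New bits of unopened pairs can therefore be answered by fair coins. In the round in which $(l,v)$ is opened, the simulator evaluates $\pi_l(v)$. It then draws $w(l,v)$ uniformly among the words that name $\pi_l(v)$ and agree with the earlier answers. This reproduces the correct joint distribution.

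Each layer has $2P^2$ DMs, so the simulator evaluates each permutation at most $2P^2Qk/(P/20)=40PQk$ times. In one additional round, let it evaluate each $\pi_l$ at the node of layer $l-1$ carrying more than half of the output flow, if there is one. The simulator then uses $k+1=J/2$ rounds and at most $W/10$ evaluations of each permutation.

Say that *link $l$* is found when $\pi_l(v_{l-1})$ is first evaluated. Call it *early* if, at the start of that round, some preceding link has not been found. Each round finds at most one link that is not early.

Condition on the history at the start of a round, and let $l_0$ be the first link not yet found. The permutations remain independent, and each is uniform subject to its known values. Thus $v_{l_0}$ is uniform on at least $9W/10$ curves. For $l>l_0$, the node $v_{l-1}$ is its image under an independent bijection. Each evaluation of $\pi_l$ in this round therefore finds link $l$ with probability at most $10/(9W)$. Summing over the at most $W/10$ evaluations of $\pi_l$, we see that link $l$ is early with probability at most $1/9$.

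Finding all links requires at least $J/2$ early links. By Markov's inequality, this has probability at most $2/9$. But all links are found if every $v_l$ carries more than half of the output flow. So Lemma 6.2 applies with probability at least $7/9$. Averaging over the instances and using (6.2) proves the theorem. □

**Corollary 6.4.** *Fix $d\geqslant3$. Let $0<r\leqslant\frac18$, $0<\varepsilon\leqslant\frac14$ and $1\leqslant q\leqslant\infty$, and put $\nu=\frac{d-2}d\cdot\frac q{q+1}$. Consider all problems satisfying Assumptions 1–3, with no restriction on $N$ or $n$. The least number of rounds that guarantees $E_q(x)\leqslant\varepsilon$ is*

$$1+\varepsilon^{-\nu}Q^{-2/d},$$

*up to a factor polylogarithmic in $Q/(\varepsilon r)$, where every method is counted as using at least one round. The same holds for randomized methods with success probability $1/2$.*

*Proof.* Apply Theorem 5.3 with $\rho=\varepsilon^{q/(q+1)}$, and solve the inequality of Theorem 6.3 for $k$. □

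**Corollary 6.5.** *For fixed $d\geqslant3$ and unrestricted $N$ and $n$, the problem of Corollary 5.4 requires $\Omega(\varepsilon^{-(d-2)/(2d)})$ rounds as $\varepsilon\to0$, even for randomized methods with success probability $1/2$.*

*Proof.* In Example 6.1 with $Q=1$, give each DM the loss

$$f(z,h)=\tfrac13\max\Big\{0,\ 2(\|z\|-h),\ \max_{m\text{ forbidden}}\phi_m(z,h)\Big\}.$$

It is convex and $1$-Lipschitz, and it maps $\mathbb B$ into $[0,1]$. The optimal average loss is $0$.

Where $\|z\|\geqslant(1+\delta)h$, the second term dominates every $\phi_m$, so a value and a subgradient can be reported without the private data. Elsewhere, (6.1) shows that one private bit suffices. The simulation in the proof of Theorem 6.3 thus applies unchanged.

Since $\phi_m\leqslant3f$ for forbidden $m$, the proof of Lemma 6.2 applies with $\frac32f$ in place of the distance. After $k$ rounds, the average loss is therefore $\Omega(P^{-2})=\Omega(k^{-2d/(d-2)})$ with probability at least $3/4$. □

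## 7. Conclusion

For jointly attainable private target sets of fixed dimension $d\geqslant3$, under Assumptions 1–3, we have determined up to logarithmic factors how many rounds are needed when the number of DMs and the size of the program are unrestricted. One algorithm is nearly optimal for the largest distance, the average distance and every power mean between them. The result also gives the trade-off between the number of rounds and the number of questions per round.

The constants and the power of the logarithm grow quickly with $d$, and no claim about practical performance is made. The hard example has polynomially many DMs but exponentially many arcs.

Two gaps remain. For loss functions, the exponents $(d-2)/(2d)$ and $(d-1)/(2d+2)$ have the same limit but do not coincide. Also, for $Q=1$, Theorem 6.3 shows that $\Omega(N^{(d-2)/(3d-2)})$ rounds can be needed to reach $E_\infty\leqslant1/N$. The exact dependence on $N$ at such high accuracy is left open.
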